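# Exact Convergence Rates for the GSK and Gilbert Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** López and Dorronsoro proved that the GSK iterates converge to the solution of the Nearest Point Problem, and the standard estimates bound their error by $O(t^{-1/2})$. We show that for almost every separable sample the error is $O(1/t)$, and that it has exactly this order unless convergence is linear. We prove the same for Gilbert's algorithm on arbitrary compact semialgebraic classes, whose hulls may be curved, in almost every relative position. On the exceptional samples GSK has a continuum of rates: $t^{-\gamma}$ occurs for every real $\gamma\ge 1/2$.

## 1 Introduction

Let $\mathcal S=\{(X_i,y_i): i=1,\dots,N\}$ be a linearly separable sample in $\mathbb R^n$, whose classes $y_i=\pm1$ have index sets $\mathcal I_\pm$. Put $W_\pm=\sum_{i\in\mathcal I_\pm}\alpha_iX_i$ and $W=W_+-W_-$. The Nearest Point Problem (NPP) is

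$$\min\ \mathcal D(\alpha)=\tfrac12\|W\|^2\quad\text{s.t.}\quad \textstyle\sum_{\mathcal I_+}\alpha_i=\sum_{\mathcal I_-}\alpha_i=1,\quad \alpha_i\ge0 .$$

López and Dorronsoro [1] proved that the iterates $W^t$ of the GSK and MDM algorithms [2–4] tend to the optimum $W^*$, and gave the corresponding result for SMO. Linear rates are known for MDM [5] and, under nondegeneracy assumptions, for SMO [6], so we concentrate on GSK.

GSK is a two-class form of Gilbert's algorithm [2], which is the Frank–Wolfe method [7] with exact line search. For these methods the objective error is $O(1/t)$ [8, 9]. This gives $O(t^{-1/2})$ both for $\|W^t-W^*\|$ and for the current value $\Delta^t$ of the stopping criterion.

When Frank–Wolfe zigzags on a polytope, the lower bound of Canon and Cullum [10] gives an objective error $\Omega(1/(t\log^{2+\delta}t))$ for infinitely many $t$ [9, Theorem 2.8]. Exact asymptotics on a triangle, where the distance has order $t^{-1/2}$, are given in [11]. Faster rates are known for interior solutions [12] and under curvature conditions at the solution [13, 14]. On polytopes they are also known when line search is replaced by prescribed step sizes [15]. None of these faster rates covers line search near a flat face on the boundary, which is the usual situation in NPP.

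We prove three results.

- For almost every sample, GSK satisfies $\|W^t-W^*\|=O(1/t)$ and $\Delta^t=O(1/t)$. Either it converges linearly, or both quantities and the objective error have exact order $1/t$ (Theorem 1).
- The same holds for Gilbert's algorithm on compact semialgebraic classes, for almost every translation of one of them (Theorem 2). This covers patterns known only up to ellipsoids, spectrahedra with solutions of any rank, and the set of separable quantum states. General smooth strongly convex objectives are allowed.
- The exponents $\gamma$ for which some GSK run has $\|W^t-W^*\|\sim Kt^{-\gamma}$, $K>0$, are exactly those in $[1/2,\infty)$ (Theorem 3). Thus the exceptional set in Theorem 1 cannot be removed.

The first two results share a framework: 1) the error parallel to the optimal face contracts, up to a term of the size of the objective error; 2) this leaves only two possible behaviours for the objective error; 3) in the slower one, the remaining error is bounded by the objective error itself, and not only by its square root.

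Section 2 recalls the algorithms, Section 3 contains the proofs, and Section 4 discusses what remains open.

## 2 Algorithms for Solving NPP

Let $P$ be the set of feasible vectors $W$, that is, the difference of the two convex hulls. At iteration $t$, GSK finds a pattern $X_+^t$ minimizing $W^t\cdot X$ over the positive class and a pattern $X_-^t$ maximizing it over the negative class. These give the directions and gaps

$$V_+^t=X_+^t-W_+^t,\qquad V_-^t=W_-^t-X_-^t,\qquad \Delta_\pm^t=-W^t\cdot V_\pm^t\ge0 .$$

Writing $V^t,\Delta^t$ for the pair with the larger gap, the update is

$$W^{t+1}=W^t+\lambda^tV^t,\qquad \lambda^t=\min\{1,\Delta^t/\|V^t\|^2\}.$$

The coefficients of the chosen class are multiplied by $1-\lambda^t$, and $\lambda^t$ is added to that of the chosen pattern. A step with $\lambda^t=1$ is *clipped*. The feasible starting point and the resolution of ties are arbitrary.

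Gilbert's algorithm moves both classes at once. It takes $V^t=V_+^t+V_-^t=Z^t-W^t$, where $Z^t$ minimizes $W^t\cdot Z$ over $P$. It makes sense for infinite compact classes and coincides with GSK when one class is a single point. For this algorithm we require $Z^t$ to be an extreme point of $P$, as lexicographic tie-breaking ensures. If $\frac12\|W\|^2$ is replaced by a function $f$ and $Z^t$ minimizes $\nabla f(W^t)\cdot Z$, we obtain the Frank–Wolfe method.

One description covers all these cases. Let $P$ be compact and convex, let $f$ be $C^3$ on $\mathbb R^n$ with positive definite Hessian, and let $W^*$ minimize $f$ on $P$. Each step has $W^t+V^t\in P$, chooses $\lambda^t\in[0,1]$ by exact line search, and satisfies

$$\tfrac12\Gamma^t\le\Delta^t\le\Gamma^t,\qquad \Delta^t=-\nabla f(W^t)\cdot V^t,\qquad \Gamma^t=\max_{Z\in P}\nabla f(W^t)\cdot(W^t-Z). \tag{1}$$

A run stops only at $W^*$, so we consider infinite runs.

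With $H=\nabla^2f(W^*)$, the change of variables $W\mapsto H^{1/2}(W-W^*)+H^{-1/2}\nabla f(W^*)$ preserves this description. We may therefore assume that $\nabla f(W^*)=W^*$ and $\nabla^2f(W^*)=I$, as is already the case in NPP. Set

$$E^t=W^t-W^*,\qquad h_t=f(W^t)-f(W^*),\qquad s_t=W^*\cdot E^t\ge0 .$$

We write $u_t\asymp v_t$ when $u_t=O(v_t)$ and $v_t=O(u_t)$. Constants, including the positive constants $c$ and $K$, may depend on the problem and on the run. Taylor's formula and the inclusion $W^t+V^t\in P$ give

$$h_t\asymp s_t+\|E^t\|^2,\qquad \nabla f(W^t)=W^t+O(h_t), \tag{2}$$

$$W^*\cdot V^t\ge-s_t,\qquad s_{t+1}\ge(1-\lambda^t)s_t, \tag{3}$$

$$h_{t+1}\le h_t-\lambda\Delta^t+K\lambda^2\|V^t\|^2\qquad\text{for all }\lambda\in[0,1]. \tag{4}$$

By convexity, $h_t\le\Gamma^t\le2\Delta^t$. Taking for $\lambda$ a small multiple of $\Delta^t$ in (4) gives $h_{t+1}\le h_t-ch_t^2$. This yields the known bounds $h_t=O(1/t)$ and $\|E^t\|=O(t^{-1/2})$.

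A run *converges linearly* if $h_t=O(\theta^t)$ for some $\theta<1$. Then $\|E^t\|$ and $\Delta^t=O(\|E^t\|)$ also decay geometrically.

## 3 Rates of Convergence

### 3.1 The Common Steps

The *optimal face* $F^*$ is the set of minimizers of $\nabla f(W^*)\cdot Z$ over $P$. Thus $W^t\in F^*$ exactly when $s_t=0$. Let $L$ be the span of $F^*-W^*$ and let $T=L^\perp$, so that $W^*\in T$. With $\Pi$ denoting orthogonal projection, put

$$a_t=\Pi_LE^t,\qquad b_t=\Pi_TE^t,\qquad d_t=\|a_t\| .$$

In this subsection we assume three properties, which will be verified for each algorithm.

- **(H1)** $W^*$ lies in the relative interior of $F^*$.
- **(H2)** $\|\Pi_TV^t\|=O(\|E^t\|)$.
- **(H3)** $\liminf_t\|V^t\|>0$.

**Proposition 1.** *Only finitely many steps are clipped. There are $\theta\in(0,1)$ and $K$ such that, for large $t$,*

$$\lambda^t\asymp\Delta^t\asymp h_t+d_t,\qquad h_t-h_{t+1}\asymp(\Delta^t)^2,\qquad d_{t+1}\le\theta d_t+Kh_t. \tag{5}$$

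*Proof.* Since $W^{t+1}-W^t\to0$, (H3) gives $\lambda^t\to0$. Hence $\nabla f(W^{t+1})\cdot V^t=0$ for large $t$. The Hessian tends to $I$ along the steps, so

$$\Delta^t=(1+o(1))\lambda^t\|V^t\|^2,\qquad h_t-h_{t+1}=(\tfrac12+o(1))(\lambda^t)^2\|V^t\|^2 .$$

Therefore $\lambda^t\asymp\Delta^t$ and $h_t-h_{t+1}\asymp(\Delta^t)^2$.

By (H1) there is $\rho>0$ such that $W^*-\rho a_t/d_t\in P$ whenever $d_t>0$. Using this point in (1), together with (2) and $\nabla f(W^t)\cdot E^t\ge0$, gives $\Gamma^t\ge\rho d_t-O(h_t)$. Since also $\Gamma^t\ge h_t$, we get $h_t+d_t=O(\Delta^t)$.

Next, (2), (3) and (H2) give

$$a_t\cdot V^t=(\nabla f(W^t)-W^*-b_t)\cdot V^t+O(h_t)\le-\Delta^t+O(h_t).$$

This shows that $\Delta^t=O(d_t+h_t)$. It also shows that, for large $t$,

$$d_{t+1}^2\le d_t^2+2\lambda^ta_t\cdot V^t+(\lambda^t)^2\|V^t\|^2\le d_t^2-\tfrac12\lambda^t\Delta^t+O(\lambda^th_t).$$

By $\lambda^t\asymp\Delta^t$ and Young's inequality, the right side is at most $d_t^2-c(\Delta^t)^2+O(h_t^2)$. Since $d_t=O(\Delta^t)$, this is at most $\theta^2d_t^2+K^2h_t^2$ for suitable $\theta\in(0,1)$ and $K$. □

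The contraction of $d_t$ is the mechanism behind linear convergence to interior solutions [12]. Here it acts only along the face.

**Proposition 2.** *Let $t_0$ be such that no step $t\ge t_0$ is clipped. If $W^t\in F^*$ for all $t\ge t_0$, the run converges linearly. Otherwise $s_t>0$ for large $t$, and*

$$h_t\asymp\Delta^t\asymp\lambda^t\asymp1/t,\qquad d_t=O(h_t). \tag{6}$$

*Proof.* Take $\theta,K$ from (5), fix $\theta'\in(\theta,1)$, and let $A=K/(\theta'-\theta)$. If $d_t>Ah_t$ for all large $t$, then eventually $d_{t+1}\le\theta'd_t$, and convergence is linear.

Otherwise $d_t\le Ah_t$ for arbitrarily large $t$. At any sufficiently large such $t$, (5) gives $h_{t+1}\ge h_t-O(h_t^2)\ge\theta'h_t$, and so

$$d_{t+1}\le(\theta A+K)h_t=\theta'Ah_t\le Ah_{t+1}.$$

Thus $d_t\le Ah_t$ persists. Then $\Delta^t\asymp h_t$ and $1/h_{t+1}-1/h_t\asymp1$, which proves (6).

It remains to distinguish the cases. Under linear convergence $\sum\lambda^t<\infty$, so $\prod_{t\ge t_0}(1-\lambda^t)>0$. Since $s_t\to0$, (3) forces $s_t=0$ for all $t\ge t_0$. Under (6), $s_t=0$ would give $E^t\in L$ and $h_t\asymp d_t^2=O(h_t^2)$, which is impossible for large $t$. □

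### 3.2 Rate of GSK

Define the slacks

$$c_i=y_iW^*\cdot X_i-\min_{j:\,y_j=y_i}y_jW^*\cdot X_j\ge0 .$$

Call $X_i$ a *margin pattern* if $c_i=0$. We have $s_t=\sum_i\alpha_i^tc_i$, and $F^*$ consists of the feasible combinations of margin patterns. In particular, an optimal $\alpha$ vanishes on all other patterns. Call the sample *nondegenerate* if every optimal $\alpha$ is positive on every margin pattern.

**Proposition 3.** *For fixed labels, the degenerate separable samples form a Lebesgue null set in $(\mathbb R^n)^N$. On a nondegenerate sample the optimal $\alpha^*$ is unique, and every infinite GSK run satisfies (H1)–(H3) and $\|b_t\|=O(s_t)$.*

*Proof.* For an index set $J$ meeting both classes, let $W_J$ be the point of minimum norm in

$$\operatorname{aff}\{X_i:i\in J\cap\mathcal I_+\}-\operatorname{aff}\{X_i:i\in J\cap\mathcal I_-\}.$$

If an optimal $\alpha$ has support $J$, then $W^*$ lies in this affine space and is orthogonal to its directions. Hence $W_J=W^*\ne0$. In a degenerate sample there are therefore $J$, $j\in J$ and $k\notin J$ with $W_J\ne0$ and $W_J\cdot(X_k-X_j)=0$. Since $W_J$ does not depend on $X_k$, each of these finitely many conditions defines a null set by Fubini's theorem.

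Now let the sample be nondegenerate. If there were two optima, we could follow the line through them until a margin coefficient vanished, without changing $W$. So $\alpha^*$ is unique. By compactness $\alpha^t\to\alpha^*$, and $W_\pm^t\to W_\pm^*$. Positivity of $\alpha^*$ on the margin patterns gives (H1).

The space $L$ is spanned by the differences of margin patterns of the same class. Hence only non-margin patterns contribute to $\Pi_T\sum_{\mathcal I_\pm}\alpha_i^t(X_i-W_\pm^*)$. Their total weight is $O(s_t)$, so

$$\Pi_T(W_\pm^t-W_\pm^*)=O(s_t).$$

This gives $\|b_t\|=O(s_t)$. For large $t$ both $X_\pm^t$ are margin patterns, so it also gives $\Pi_TV^t=O(s_t)=O(\|E^t\|)$, which is (H2).

For (H3), consider first a class with at least two margin patterns. Its nearest point $W_\pm^*$ equals none of them, since otherwise we could put all the weight of the class on that one. Thus $\|V_\pm^t\|$ is eventually bounded below.

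Consider next a class with a single margin pattern $X_j=W_\pm^*$, and let $\nu_t\to0$ be the weight of its other patterns. For large $t$ we have $\|V_\pm^t\|=O(\nu_t)$ and $-W^*\cdot V_\pm^t\ge c\nu_t$. Hence, for some $c'>0$ and all large $t$,

$$\Delta_\pm^t\ge(c'-\|E^t\|)\|V_\pm^t\|\ge\|V_\pm^t\|^2 .$$

A late update of this class is therefore clipped and lands on $X_j$, after which its gap stays zero. So the class is updated only finitely often, and (H3) follows. □

We can now give the rate in the convergence theorem of [1] for GSK.

**Theorem 1.** *On a nondegenerate sample, and hence on almost every separable sample, every infinite GSK run satisfies*

$$\|W^t-W^*\|=O(1/t),\qquad \Delta^t=O(1/t).$$

*Only finitely many steps are clipped. If all non-margin coefficients are zero at all times after these steps, convergence is linear. Otherwise*

$$\|W^t-W^*\|\asymp\Delta^t\asymp\mathcal D(\alpha^t)-\mathcal D(\alpha^*)\asymp1/t .$$

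*The latter happens from a nonempty open set of starting points whenever some class has at least two margin patterns and a non-margin pattern.*

*Proof.* Propositions 2 and 3 give the two alternatives. In the second, $\|E^t\|\le d_t+\|b_t\|=O(h_t)$, while $h_t=O(\|E^t\|)$ by (2).

For the last claim, start near $\alpha^*$ with positive weight on the non-margin pattern. Since $\mathcal D$ decreases and $\alpha^*$ is unique, $\alpha^t$ stays near $\alpha^*$. The class in question is then never clipped, because clipping puts all its weight on one pattern. So the non-margin coefficient remains positive forever. □

### 3.3 Rate of Gilbert's Algorithm on Semialgebraic Classes

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. If both classes are compact and semialgebraic, so is $P$.

The argument for $\|b_t\|=O(s_t)$ in Proposition 3 now breaks down. Along a curved boundary, feasible points can have $\|b\|$ of order $\sqrt s$. We shall prove that the iterates avoid such points.

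For $Y\in\mathbb R^n$ and $X\in P$, let

$$m(Y)=\min_{Z\in P}Y\cdot Z,\qquad F(Y)=\arg\min_{Z\in P}Y\cdot Z,\qquad \mathcal N(X)=\{Y:X\in F(Y)\}.$$

Let $\mathcal G=\{(X,Y):X\in F(Y)\}$, and let $\mathcal E\subset\mathcal G$ consist of the pairs in which $X$ is an extreme point of $P$. We write $\mathsf T$ for tangent spaces. Call $(X,Y)\in\mathcal G$ *regular* if the following hold.

- **(R1)** There is a $C^2$ manifold $Q\subset P$ through $X$ such that $\mathcal N(X)$ contains a neighbourhood of $Y$ in $(\mathsf T_XQ)^\perp$.
- **(R2)** There is a $C^3$ manifold $M$ through $Y$ such that the restriction $m_M$ is $C^3$ and
$$|Z\cdot\tau-m_M'(Y_1)\tau|\le K\|Y_2-Y_1\|\,\|\tau\| \tag{7}$$
for all $Y_1\in M$ and $Y_2\in\mathbb R^n$ near $Y$, all $Z\in F(Y_2)$ and all $\tau\in\mathsf T_{Y_1}M$.
- **(R3)** For this $M$, the face $F(Y)$ contains a neighbourhood of $X$ in $X+(\mathsf T_YM)^\perp$.
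- **(R4)** $(X,Y)\notin\overline{\mathcal E}\setminus\mathcal E$.

Taking $Y_1=Y_2=Y$ in (7) shows that $F(Y)\subset X+(\mathsf T_YM)^\perp$. Regularity is preserved by affine changes of variables, with $Y$ transforming as a gradient.

The next proposition assembles known techniques. Genericity by dimension counting follows Bolte, Daniilidis and Lewis [16]. The use of Verdier's condition to obtain estimates such as (7) is due to [17, 18].

We use these standard facts [19]. First-order definitions preserve semialgebraicity, and every semialgebraic set has a finite partition into semialgebraic $C^3$ manifolds. A semialgebraic family with base of dimension $j$ and fibres of dimension at most $k$ has dimension at most $j+k$. Finally, $\dim(\overline A\setminus A)<\dim A$ for every nonempty semialgebraic $A$.

We also use the existence of Verdier stratifications [20]. The partition can be chosen so that every point of a piece $A$ has a neighbourhood and a constant $K$ with the following property. If $x\in A$ and $x'\in A'$ lie in that neighbourhood, where $A'$ is any piece, then every unit vector of $\mathsf T_xA$ is within $K\|x-x'\|$ of $\mathsf T_{x'}A'$.

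**Proposition 4.** *Let $P$ be compact, convex and semialgebraic. For almost every $v\in\mathbb R^n$, the minimizer $X$ of $f(W)-v\cdot W$ on $P$ gives a regular pair $(X,\nabla f(X)-v)$.*

*Proof.* We show that the irregular pairs lie in a semialgebraic set of dimension less than $n$. Its image under the $C^1$ map $(X,Y)\mapsto\nabla f(X)-Y$ is then null and contains every exceptional $v$.

Partition $P$ into semialgebraic manifolds $Q$. For $X\in Q$ we have $\mathcal N(X)\subset(\mathsf T_XQ)^\perp$, a space of dimension $n-\dim Q$. Thus $\dim\mathcal G\le n$, and (R4) fails only in dimension less than $n$. The points of $\mathcal N(X)$ that are not interior to it in $(\mathsf T_XQ)^\perp$ form a set of dimension less than $n-\dim Q$. So (R1) also fails only in dimension less than $n$.

Now take a Verdier stratification of the graph of $m$. As $m$ is Lipschitz, each piece projects diffeomorphically onto a manifold $M\subset\mathbb R^n$ on which $m$ is $C^3$. Let $Y\in M$, and let $Y_1,Y_2,\tau$ be as in (R2).

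Suppose first that $Y_2$ lies in an open piece, so that $F(Y_2)=\{\nabla m(Y_2)\}$. Verdier's condition places $(\tau,m_M'(Y_1)\tau)$ within $O(\|Y_2-Y_1\|\|\tau\|)$ of the graph of the linear map $\xi\mapsto\nabla m(Y_2)\cdot\xi$. Since the gradients are bounded, this gives (7).

For general $Y_2$, the set $F(Y_2)$ is the superdifferential of the concave function $m$. It is the convex hull of the limits of gradients at points tending to $Y_2$ outside any prescribed null set [21, Theorem 2.5.1]. The open pieces have a null complement, so (7) extends to all $Y_2$ near $Y$. Hence (R2) always holds.

For $Y\in M$, the face $F(Y)$ thus lies in an affine space of dimension $n-\dim M$. Its points that are not interior in that space form a set of smaller dimension. So (R3) fails only in dimension less than $n$. □

Fix such a $v$, absorb the linear term into $f$, and normalize as in Section 2. The regular pair is now $(W^*,W^*)$. By (R2) and (R3), property (H1) holds and $T=\mathsf T_{W^*}M$.

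Put $u_t=Z^t-W^*$, so that $V^t=u_t-E^t$. Apply (7) with $Y_1=W^*$, once to $Z^t\in F(\nabla f(W^t))$ and once to $W^*\in F(W^*)$. Subtracting gives $\Pi_Tu_t=O(\|E^t\|)$, which proves (H2).

If $L\ne\{0\}$, then $W^*$ is not an extreme point. The pairs $(Z^t,\nabla f(W^t))$ belong to $\mathcal E$, and $\nabla f(W^t)\to W^*$. So (R4) keeps $Z^t$ away from $W^*$, which proves (H3).

The remaining step is the following.

**Proposition 5.** *Suppose that $L\ne\{0\}$ and the second alternative of Proposition 2 holds. Then $\|b_t\|=O(s_t)$.*

*Proof.* Near $W^*$, write $M$ as a graph

$$Y(b)=W^*+b+g(b),\qquad b\in T,\quad g(b)\in L,$$

where $g$ is $C^3$, $g(0)=0$ and $g'(0)=0$. Define

$$\psi(b)=Y(b)\cdot W^*-m(Y(b))=\max_{Z\in P}Y(b)\cdot(W^*-Z).$$

This function is $C^3$, nonnegative and zero at $0$, so $\psi'(0)=0$.

Take $t$ large and omit the index $t$ where possible. We use repeatedly that $\|a\|$, $\lambda$ and $\|E\|^2$ are all $O(h)$. In particular,

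$$Y(b)=W+O(h)=\nabla f(W)+O(h). \tag{8}$$

*The selected point.* Apply (7) with $Y_1=Y(b)$, $Y_2=\nabla f(W)$ and $\tau=b+g'(b)b$. Since $\psi'(b)b=W^*\cdot\tau-m_M'(Y_1)\tau$, we obtain

$$u\cdot\tau=-\psi'(b)b+O(h\|b\|).$$

Taylor's formula gives $g'(b)b=2g(b)+O(\|b\|^3)$ and $\psi'(b)b=2\psi(b)+O(\|b\|^3)$. As $u$ is bounded and $\|b\|^2=O(h)$,

$$u\cdot b+2u\cdot g(b)=-2\psi(b)+O(h\|b\|). \tag{9}$$

*A lower bound for $\psi$.* Let $\Sigma=\mathsf T_{W^*}Q$, so that $W^*\perp\Sigma$, and let $\xi=\Pi_\Sigma Y(b)$. By (8), $\xi=\Pi_\Sigma E+O(h)$. For a small fixed $\kappa>0$, the manifold $Q\subset P$ contains a point $W^*-\kappa\xi+O(\kappa^2\|\xi\|^2)$. Using it in the maximum that defines $\psi$ gives $\psi(b)\ge\kappa\|\xi\|^2/2$.

By (R1), $(W^*+\zeta)\cdot E\ge0$ for all $\zeta$ in a fixed ball of $\Sigma^\perp$ about $0$. Hence $\Pi_{\Sigma^\perp}E=O(s)=O(h)$. Combining the two components,

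$$\|b\|^2\le\|E\|^2=O(\psi(b)+h^2). \tag{10}$$

*A corrected norm.* The term $u\cdot g(b)$ in (9) can have order $\|b\|^2$ and either sign. To account for it, we work with

$$\Phi_t=\|b_t\|^2+4a_t\cdot g(b_t)=(1+O(h_t))\|b_t\|^2 .$$

We have $a_{t+1}-a_t=\lambda(\Pi_Lu-a)$ and $b_{t+1}-b_t=\lambda(\Pi_Tu-b)=O(\lambda\|E\|)$. It follows that $g(b_{t+1})-g(b_t)=O(\lambda\|E\|^2)$. Since $a_{t+1}=O(h)$,

$$\|b_{t+1}\|^2-\|b_t\|^2=2\lambda(u\cdot b-\|b\|^2)+O(\lambda h^2),$$

$$a_{t+1}\cdot g(b_{t+1})-a_t\cdot g(b_t)=\lambda\,u\cdot g(b)+O(\lambda h^2).$$

By (9), therefore,

$$\Phi_{t+1}-\Phi_t=-2\lambda\|b\|^2-4\lambda\psi(b)+O(\lambda h\|b\|+\lambda h^2).$$

By (10), $\psi(b)\ge c\|b\|^2-O(h^2)$ for some $c>0$. Young's inequality bounds the term $O(h\|b\|)$ by $c\|b\|^2+O(h^2)$. Moreover, (2) and $\|a\|=O(h)$ give $h=O(s+\|b\|^2)$. So for large $t$ the terms $O(h^2)$ are together at most $c\|b\|^2+O(s^2)$. We conclude that, for large $t$,

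$$\Phi_{t+1}\le\bigl(1-(2+c)\lambda^t\bigr)\Phi_t+K\lambda^ts_t^2. \tag{11}$$

Choose $t_1$ with $s_{t_1}>0$ such that (11) holds and $(2+c)\lambda^t\le1$ for all $t\ge t_1$. Choose $B\ge K/c$ with $\Phi_{t_1}\le Bs_{t_1}^2$. If $\Phi_t\le Bs_t^2$, then (11) and (3) give

$$\Phi_{t+1}\le B(1-2\lambda^t)s_t^2\le B(1-\lambda^t)^2s_t^2\le Bs_{t+1}^2 .$$

By induction $\Phi_t\le Bs_t^2$ for all $t\ge t_1$. □

Translating one class in NPP amounts to adding a linear term to $\frac12\|W\|^2$. So the next theorem applies to NPP for almost every translation.

**Theorem 2.** *Let $P\subset\mathbb R^n$ be compact, convex and semialgebraic, and let $f$ be $C^3$ with positive definite Hessian. For almost every $v$, every infinite run of the Gilbert (Frank–Wolfe) algorithm on $f(W)-v\cdot W$ satisfies*

$$\|W^t-W^*\|=O(1/t),\qquad \Delta^t=O(1/t).$$

*If $F^*$ is a single point, or contains all but finitely many iterates, convergence is linear. Otherwise*

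$$\|W^t-W^*\|\asymp\Delta^t\asymp h_t\asymp1/t .$$

*When $F^*$ is not a point, the latter happens for every start in $P\setminus F^*$ sufficiently close to $W^*$.*

*Proof.* Take $v$ as in Proposition 4. If $L=\{0\}$, then (H2) gives $\|V^t\|^2=O(h_t)$. Since $\Delta^t\ge h_t$, a small constant $\lambda$ in (4) gives linear convergence, as in [13].

If $L\ne\{0\}$, Proposition 2 gives the two alternatives. In the second, Proposition 5 yields $\|E^t\|\le d_t+\|b_t\|=O(h_t)$, and the reverse bound follows from (2).

Finally, a run started close to $W^*$ stays close, because $h_t$ decreases. By (R4) its points $Z^t$ stay a fixed distance away from $W^*$, so no step is clipped. If $s_0>0$, then (3) gives $s_t>0$ for all $t$. □

There is a reason for moving both classes together in Theorem 2. Suppose GSK is run on disjoint classes, one of which is a ball of radius $R$. Updates of the ball satisfy $\Delta^t\ge\|W^t\|\|V^t\|^2/(2R)$, with equality if its previous update was clipped. A step has length $\min\{\|V^t\|,\Delta^t/\|V^t\|\}$, so one of any two consecutive updates of the ball has length at least $c\sqrt{h_t}$. Thus $\|E^t\|=O(h_t)$ fails whenever the ball is updated infinitely often.

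### 3.4 Rates of GSK on Degenerate Samples

Fix $k>0$ and put $\beta=1/(1+k^2)$ and $\eta=1-\beta=\beta k^2$. We specify six patterns in $\mathbb R^4$ through the vectors $y_iX_i$. Each of these has fourth coordinate $1$, so the sample is separable. Their first three coordinates are

$$\text{positive class:}\quad A_0=(0,0,0),\quad A_1=(2,0,0),\quad A_2=(0,0,1),$$

$$\text{negative class:}\quad B_0=(3,3k,0),\quad B_1=(0,-k,0),\quad B_2=(-\tfrac12,0,0).$$

Since $B_0+3B_1+6B_2=0$, the optimum is $W^*=(0,0,0,2)$. The fourth coordinate affects no decision of GSK, so we drop it and write

$$W_+=(\delta,0,z),\qquad -W_-=(p-\delta,q,0),\qquad W=(p,q,z).$$

Then $(\delta,z,p,q)$ are affine coordinates for the feasible $\alpha$. GSK selects the pattern with the largest gap, the gaps being $W\cdot(W_+-A_i)$ and $W\cdot(-W_--B_i)$.

Put $\mu=z^2/\delta^2$, $\ell=z^2/\delta$ and $\varepsilon=\delta+\mu$. Let $\mathcal R$ be the set of states with

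$$\delta,z>0,\qquad \varepsilon<\varepsilon_0,\qquad 0<p<\tfrac74z^2,\qquad |q|<\frac{z^2}{4k}.$$

For small $\varepsilon_0$ this is a nonempty open set of feasible states. In the next proposition, implicit constants depend only on $k$.

**Proposition 6.** *If $\varepsilon_0$ is small enough, then from any state in $\mathcal R$ GSK selects $A_0,B_0,A_1,B_1$, without ties, and returns to $\mathcal R$. During these steps $p,q=O(\ell)$. The new values of $z$ and $\delta$ are*

$$z'=z\bigl(1-\mu+O(\varepsilon\mu)\bigr),\qquad \delta'=\delta\bigl(1-\beta\mu+O(\varepsilon\mu)\bigr). \tag{12}$$

*Proof.* The symbols $\delta,z,\mu,\ell,\varepsilon$ refer to the initial state. Note that $z^2=\delta\ell\le\varepsilon\ell$, $\ell=\mu\delta$ and $z\le\delta$.

Initially $A_0$ has gap $z^2+p\delta>z^2$. The gaps of $A_1$ and $A_2$ are smaller by $2p$ and $z$. Up to $O(z^4)$, those of $B_0,B_1,B_2$ are at most $\frac34z^2$, $\frac14z^2$ and $\frac78z^2$. So $A_0$ is selected, with

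$$\lambda=\frac{z^2+p\delta}{\delta^2+z^2}=\mu(1+O(\varepsilon)).$$

This multiplies $W_+$ by $1-\lambda$ and leads to $(p,q)=(-\ell,0)+O(\varepsilon\ell)$.

Suppose that $p,q=O(\ell)$ and that the nonzero coordinates of $W_+$ are $O(\delta)$ and $O(z)$. Then $W_\pm=O(\varepsilon)$ and $W\cdot W_\pm=O(\varepsilon\ell)$. So the gaps of $A_0,A_2$ are at most $O(\varepsilon\ell)$, and those of $A_1,B_0,B_1,B_2$ are

$$-2p,\qquad -3p-3kq,\qquad kq,\qquad p/2,$$

each up to $O(\varepsilon\ell)$. The direction towards any of these vectors $Z$ is $Z+O(\varepsilon)$. Applying this successively gives the next three steps, with an error $O(\varepsilon)$ in each numerical entry.

| Step | $(p,q)/\ell$ before the step | Gaps of $A_1,B_0,B_1,B_2$ over $\ell$ | Selected | $\lambda/\ell$ |
|---|---|---|---|---|
| 2 | $(-1,0)$ | $2,\ 3,\ 0,\ -1/2$ | $B_0$ | $\beta/3$ |
| 3 | $(-\eta,\beta k)$ | $2\eta,\ 0,\ \eta,\ -\eta/2$ | $A_1$ | $\eta/2$ |
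| 4 | $(0,\beta k)$ | $0,\ -3\eta,\ \eta,\ 0$ | $B_1$ | $\beta$ |

Only steps 1 and 3 change $W_+$. They change its first coordinate by $-\ell$ and $\eta\ell$, up to $O(\varepsilon\ell)$. They multiply its third coordinate by $1-\mu+O(\varepsilon\mu)$ and by $1-O(\ell)=1-O(\varepsilon\mu)$. This proves (12). In particular, both $\delta$ and $\mu$ decrease.

To check the return to $\mathcal R$, let $(p_3,q_3)$ and $(p_4,q_4)$ be the values after steps 3 and 4. After an unclipped step, $W$ is orthogonal to the direction of that step. For step 3 this says $p_3(2-\delta')=(z')^2$, so $p_3=(\frac12+O(\varepsilon))z^2$.

Step 4 has direction $(\delta'-p_3,-k-q_3,0)$ and $\lambda=\beta\ell(1+O(\varepsilon))$. Hence

$$p_4=p_3+\lambda(\delta'-p_3)=\bigl(\tfrac12+\beta+O(\varepsilon)\bigr)z^2,\qquad q_4=\frac{p_4(\delta'-p_3)}{k+q_3}=O(\varepsilon z^2).$$

Since $0<\frac12+\beta<\frac74$, the new state lies in $\mathcal R$. □

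**Theorem 3.** *There is a separable sample and a GSK run with $\|W^t-W^*\|\sim Kt^{-\gamma}$ for some $K>0$ if and only if $\gamma\ge1/2$. For each $\gamma>1/2$, six patterns in $\mathbb R^4$ suffice, and the rate holds from a nonempty open set of starting points. For these runs $\mathcal D(\alpha^t)-\mathcal D(\alpha^*)\sim\frac12K^2t^{-2\gamma}$.*

*Proof.* Necessity follows from $\|E^t\|=O(t^{-1/2})$.

For $\gamma>1/2$, take $k=(2\gamma-1)^{-1/2}$, so that $2\eta=1/\gamma$, and start in $\mathcal R$. Index the states after $4j$ steps by $j$. By (12),

$$1/\mu_{j+1}-1/\mu_j=2\eta+O(\varepsilon_j). \tag{13}$$

For small $\varepsilon_0$ this gives $\mu_j\asymp1/j$. Since $\delta_{j+1}\le\delta_j(1-\beta\mu_j/2)$, it follows that $\varepsilon_j=O(j^{-c})$ for some $c\in(0,1)$. Summing (13) now gives $\mu_j=\gamma/j+O(j^{-1-c})$. Then (12) gives

$$\log z_{j+1}-\log z_j=-\gamma/j+O(j^{-1-c}),$$

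so $j^\gamma z_j$ has a positive limit.

Throughout cycle $j$ we have $p,q=O(\ell_j)=O(z_j\sqrt{\mu_j})$, and the third coordinate of $W$ is $z_j(1+o(1))$. Thus $\|E^t\|\sim Kt^{-\gamma}$. Here $s_t=0$, so $h_t=\frac12\|E^t\|^2$.

The endpoint $\gamma=1/2$ is the known zigzag on a triangle; see [11, Theorem 7]. Take positive patterns $(\pm1,0)$ and $(0,1)$, the negative pattern $(0,0)$, and start at $(0,1)$. Appending the coordinate $y_i$ makes the sample separable without changing the run.

No step is clipped, since $\|W^t\|<1$ for $t\ge1$. After a step towards $(\pm1,0)$, orthogonality makes the first coordinate of $W^t$ equal to $\pm\|W^t\|^2$. The opposite vertex is selected next, with gap $2\|W^t\|^2$. Hence $\|W^{t+1}\|^2=\|W^t\|^2-(4+o(1))\|W^t\|^4$, and $\|E^t\|^2\sim1/(4t)$. □

## 4 Conclusions and Further Work

We have sharpened the convergence theorem of [1] for GSK to an exact rate on almost every sample. Accuracy $\epsilon$ in the weight vector takes $O(1/\epsilon)$ iterations, where the standard estimate gives $O(1/\epsilon^2)$, and the stopping criterion is $O(1/t)$ along the whole sequence. For Gilbert's algorithm the same holds generically on every compact convex semialgebraic set. In both settings the lower bound for zigzagging runs has order $1/t$ at every large $t$, without the logarithmic loss in [9, 10]. On degenerate samples, GSK attains every exponent from $1/2$ upwards.

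Our estimates are asymptotic, and their constants depend on the problem and the run. It would be useful to bound them for randomly perturbed samples. We also leave open whether Theorem 2 holds for arbitrary compact convex sets, and whether it holds for the variant of GSK that updates the two classes alternately.

## References

1. López, J., Dorronsoro, J.R.: A Common Framework for the Convergence of the GSK, MDM and SMO Algorithms. In: ICANN 2010, Part II. LNCS, vol. 6353, pp. 82–87. Springer (2010)
2. Gilbert, E.G.: An Iterative Procedure for Computing the Minimum of a Quadratic Form on a Convex Set. SIAM J. Control 4, 61–80 (1966)
3. Franc, V., Hlaváč, V.: An Iterative Algorithm Learning the Maximal Margin Classifier. Pattern Recognition 36, 1985–1996 (2003)
4. Keerthi, S.S., Shevade, S.K., Bhattacharyya, C., Murthy, K.R.K.: A Fast Iterative Nearest Point Algorithm for Support Vector Machine Classifier Design. IEEE Trans. Neural Networks 11, 124–136 (2000)
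5. López, J., Dorronsoro, J.R.: Linear Convergence Rate for the MDM Algorithm for the Nearest Point Problem. Pattern Recognition 48, 1510–1522 (2015)
6. Chen, P.-H., Fan, R.-E., Lin, C.-J.: A Study on SMO-type Decomposition Methods for Support Vector Machines. IEEE Trans. Neural Networks 17, 893–908 (2006)
7. Frank, M., Wolfe, P.: An Algorithm for Quadratic Programming. Naval Res. Logist. Quart. 3, 95–110 (1956)
8. Gärtner, B., Jaggi, M.: Coresets for Polytope Distance. In: Proc. 25th Symposium on Computational Geometry, pp. 33–42 (2009)
9. Braun, G., Carderera, A., Combettes, C.W., Hassani, H., Karbasi, A., Mokhtari, A., Pokutta, S.: Conditional Gradient Methods. SIAM (2025)
10. Canon, M.D., Cullum, C.D.: A Tight Upper Bound on the Rate of Convergence of Frank–Wolfe Algorithm. SIAM J. Control 6, 509–516 (1968)
11. Li, H., Condat, L., Richtárik, P.: From Frank-Wolfe to Projected-Vertex Descent. arXiv:2612.20602 (2026)
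12. Guélat, J., Marcotte, P.: Some Comments on Wolfe's 'Away Step'. Math. Programming 35, 110–119 (1986)
13. Dunn, J.C.: Rates of Convergence for Conditional Gradient Algorithms near Singular and Nonsingular Extremals. SIAM J. Control Optim. 17, 187–211 (1979)
14. Pokutta, S.: Frank-Wolfe Beyond 1/t Convergence. arXiv:2604.28006 (2026)
15. Bach, F.: On the Effectiveness of Richardson Extrapolation in Machine Learning. arXiv:2002.02835 (2020)
16. Bolte, J., Daniilidis, A., Lewis, A.S.: Generic Optimality Conditions for Semialgebraic Convex Programs. Math. Oper. Res. 36, 55–70 (2011)
17. Bianchi, P., Hachem, W., Schechtman, S.: Stochastic Subgradient Descent Escapes Active Strict Saddles on Weakly Convex Functions. arXiv:2108.02072 (2021)
18. Davis, D., Drusvyatskiy, D., Jiang, L.: Active Manifolds, Stratifications, and Convergence to Local Minima in Nonsmooth Optimization. arXiv:2108.11832 (2021)
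19. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
20. Loi, T.L.: Verdier and Strict Thom Stratifications in O-minimal Structures. Illinois J. Math. 42, 347–356 (1998)
21. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)
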